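# Exact Almost-Complete Rates for the Derivatives of a Conditional Distribution with Functional α-Mixing Data under Joint Small-Ball Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine the best uniform almost-complete rate for estimating a Hölder derivative, of any order $l\ge1$, of a conditional distribution function. The sample is α-mixing with $\alpha(n)=O(n^{-a})$, $a>3$. The only other information on its dependence is a power bound on the probability that $k$ covariates fall in the same small ball. Firstly, we obtain a rate for a median of block kernel estimators. Then, we prove that no estimator does better, for every finite $k$ and every covariate law whose small-ball probabilities are of one continuous order on the target set. It follows that the rate stated for these derivatives by Leulmi and Leulmi is unattainable in general under their hypotheses. Finally, we consider a real covariate with a density bounded above and below, and equal Hölder exponents. Bounded joint densities for all pairs of covariates do not improve the rate at all, whereas bounded joint densities for all triples restore the rate of independent data.

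**Keywords** Functional data · Strong mixing · Conditional density · Joint small-ball probability · Minimax lower bound · Almost-complete convergence.

**Mathematics Subject Classification (2010)** 62G05 · 62G07 · 62G20 · 62M10

## 1 Introduction

The conditional density, mode and hazard of a response $Y$ given a curve $X$ are all built from derivatives of the conditional distribution function. For time series, their estimation depends on how often the observations return to a small window.

The classical way to recover the rates of independent data is to bound the joint density of any two observations, responses included (see [1]). For functional data, [4] and [8] use the probability that two covariates fall in the same ball, and [10] let the exponent of this probability vary with the lag. These works give upper bounds. Minimax lower bounds for the conditional distribution were obtained by [2] for independent curves.

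Recently, [7, Theorem 3] stated, without a detailed proof, that the local linear estimator of the $l$-th derivative has the uniform rate

$$O(h^{b_1})+O(g^{b_2})+O_{a.co.}\left(\sqrt{\frac{\ln n}{n\,g^{2l-1}\Phi(h)}}\right).\tag{1}$$

Here $h$ and $g$ are the bandwidths, $b_1$ and $b_2$ the Hölder exponents, and $\Phi$ the small-ball probability. This is the rate of independent data. Apart from mixing, their dependence hypotheses concern pairs of covariates and say nothing about the responses. We therefore ask how much a condition on the covariates alone can achieve.

Our first goal is an upper bound under polynomial mixing and a joint small-ball condition of any order $k\ge2$. It multiplies the variance in (1) by an explicit factor $1+\Gamma$ (see section 2). Our second goal is a matching lower bound for all estimators, logarithms included (see section 3). To our knowledge, neither bound was known. In section 4, we compute the exponents for fractal designs, where pairs and triples behave differently. We also give an example which satisfies all the hypotheses of [7, Theorem 3] but not its conclusion. The proofs of the lemmas are collected in the last section.

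Several tools are borrowed. Medians of blocks were applied to mixing data by [6] and, for α-mixing, by [9]. Processes with rare long episodes go back at least to [3] (see also [11]). Random signs are a standard way to get a lower bound for one fixed law [5, Section 3.3].

In the sequel, $\mathscr F$ is a space with a measurable semimetric $d$ satisfying the triangle inequality, $S_{\mathscr F}\subset\mathscr F$ is nonempty, and $S_{\mathbb R}=[0,1]$. We write $B(x,h)$ for the closed ball, $\mu$ for the law of $X$, and $\Phi_x(h)=\mu(B(x,h))$. The letters $c$ and $C$ denote positive constants which may change from line to line.

**Definition 1** The mixing coefficient $\alpha(n)$ of a stationary sequence $(Z_i)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $j\ge1$, $A\in\sigma(Z_i,\ i\le j)$ and $B\in\sigma(Z_i,\ i\ge j+n)$.

**Definition 2** We write $Z_n=O_{a.co.}(u_n)$ when $\sum_nP(|Z_n|>Cu_n)<\infty$ for some $C$.

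## 2 Model and uniform almost-complete convergence

Let $(X_i,Y_i)_{i\ge1}$ be strictly stationary with values in $\mathscr F\times\mathbb R$, and let $F^x(y)=P(Y\le y\mid X=x)$. We fix $l\ge1$ and estimate the derivative $F^{x(l)}(y)$ with respect to $y$, under the following conditions.

**(A1)** There is a continuous nondecreasing $\Phi:(0,1]\to(0,1]$, with $\Phi(0+)=0$, such that $c\,\Phi(h)\le\Phi_x(h)\le C\,\Phi(h)$ for $x\in S_{\mathscr F}$ and $h\le1$.

**(A2)** Each $F^x$ is $l$ times continuously differentiable, $|F^{x(1)}|+|F^{x(l)}|\le C$, and for some $b_1,b_2\in(0,1]$ and all $x_1,x_2,y_1,y_2$,
$$|F^{x_1(l)}(y_1)-F^{x_2(l)}(y_2)|\le C\left(d(x_1,x_2)^{b_1}+|y_1-y_2|^{b_2}\right).$$

**(A3)** $\alpha(n)\le Cn^{-a}$ for some $a>3$.

**(A4)** For an integer $k\ge2$, some $\epsilon\in[0,1]$, and all $x\in S_{\mathscr F}$, $h\le1$ and $i_1<\dots<i_k$,
$$P\left(X_{i_1},\dots,X_{i_k}\in B(x,h)\right)\le C\,\Phi(h)^{1+(k-1)\epsilon}.$$
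By convention, (A4) with $k=\infty$ means that the covariates $X_i$ are independent.

Conditions (A1)–(A3) correspond to (U1), (U2') and (U5a) of [7]. Condition (A4) is empty when $\epsilon=0$. The exponent used in (U5b) of [7], at lag one only, corresponds to $k=2$ and $\epsilon=1/(a-1)$. We need no entropy condition.

For $h,g\in(0,1]$ and $m\ge1$, write $\Phi=\Phi(h)$ and put

$$\vartheta=\min\{1,\ \Phi^{\epsilon}g^{-1/(k-1)}\}\quad(k<\infty),\qquad\vartheta=\Phi\quad(k=\infty),$$

$$\Gamma=\begin{cases}\vartheta\,\min\{(\vartheta\Phi g)^{-1/a},\ m^{1/(a+1)}\},&k=2,\\[1mm]\vartheta\,\big(\vartheta/(\Phi g)\big)^{1/a},&3\le k\le\infty,\end{cases}\qquad\quad\Delta_m(h,g)=\sqrt{\frac{1+\Gamma}{m\,g^{2l-1}\Phi}}.$$

Note that $\Phi\le\vartheta\le1$. The function $\Delta_m(h,g)$ is continuous, nonincreasing in $h$, and decreasing in $g$ and $m$. Hence, for large $m$, the equation

$$r=\Delta_m\left(r^{1/b_1},r^{1/b_2}\right)\tag{2}$$

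has a unique solution $r(m)\in(0,1)$, which decreases to $0$ as $m\to\infty$.

Let $H$ be an $l$ times continuously differentiable distribution function with $H'$ supported in $[-1,1]$. Put $Q=\lceil32\ln n\rceil$ and $s=\lfloor n/(2Q)\rfloor$. On each block $\mathcal I_v=\{2(v-1)s+1,\dots,(2v-1)s\}$, $1\le v\le Q$, we compute

$$\widehat F_v(x,y)=\frac{\sum_{i\in\mathcal I_v}1_{B(x,h)}(X_i)\,H^{(l)}(g^{-1}(y-Y_i))}{g^l\sum_{i\in\mathcal I_v}1_{B(x,h)}(X_i)},\qquad0/0=0.$$

Choose a maximal subset of $S_{\mathscr F}$ whose points are at mutual distance greater than $2h$. The balls of radius $h$ around them are disjoint, so there are at most $C/\Phi(h)$ such points. Let $x^*$ be one nearest to $x$, and let $y^*$ be a point of $g\mathbb Z\cap S_{\mathbb R}$ nearest to $y$. Our estimator is

$$\widetilde F(x,y)=\operatorname*{median}_{1\le v\le Q}\ \widehat F_v(x^*,y^*).$$

**Theorem 1** *Assume (A1)–(A4) with $k<\infty$, and put $m=n/\ln n$. If $h$, $g$ and $\Delta_m(h,g)$ tend to $0$, then*

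$$\sup_{x\in S_{\mathscr F}}\sup_{y\in S_{\mathbb R}}|\widetilde F(x,y)-F^{x(l)}(y)|=O(h^{b_1})+O(g^{b_2})+O_{a.co.}\left(\Delta_m(h,g)\right).$$

*In particular, the choice $h^{b_1}=g^{b_2}=r(m)$ gives the rate $O_{a.co.}(r(n/\ln n))$. For $k=\infty$, the displayed bound holds once $1+\Gamma$ is replaced by $\ln(e/g)+\Gamma$ in the definition of $\Delta_m$.*

The bandwidths depend on the parameters of (A1)–(A4), and we do not study adaptation.

Let $\widehat F_N$ and $\widehat F_D$ be the numerator and the denominator of $\widehat F_v(x,y)$, both divided by $sg^l\Phi_x(h)$. Put $\overline F=E\widehat F_N$, and note that $E\widehat F_D=1$. The proof rests on the decomposition

$$\widehat F_v(x,y)-\overline F=\frac1{\widehat F_D}\left[(\widehat F_N-\overline F)-\overline F(\widehat F_D-1)\right],\tag{3}$$

valid when $\widehat F_D>0$, and on three lemmas proved in the Appendix.

**Lemma 1** *Under (A1) and (A2), $|\overline F|\le C$ and $|\overline F-F^{x(l)}(y)|\le C(h^{b_1}+g^{b_2})$.*

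**Lemma 2** *Assume (A1), (A3) and (A4). Let $x\in S_{\mathscr F}$, $h,g\le1$ and $A_i=\{X_i\in B(x,h),\,Y_i\in I\}$, where the interval $I$ is such that $P(A_i)\le C\Phi g$. If $\xi_i=\xi(X_i,Y_i)$ satisfies $|\xi_i|\le C1_{A_i}$, then for $s\le m$,*

$$E\Big|\sum_{i=1}^s(\xi_i-E\xi_i)\Big|\le C\sqrt{m\,\Phi g\,(1+\Gamma)}.$$

*For $k=\infty$, this holds with $\ln(e/g)+\Gamma$ in place of $1+\Gamma$.*

**Lemma 3** *For $v\le Q$, let $E_v$ be an event determined by the block $\mathcal I_v$, with $P(E_v)\le1/4$. The probability that at least $Q/2$ of these events occur is at most $e^{-Q/8}+2Q\alpha(s)$.*

**Proof of Theorem 1** We have $cm\le s\le m$ for large $n$. Lemma 2 with $I=[y-g,y+g]$ gives $E|\widehat F_N-\overline F|\le C\Delta_m(h,g)$. With $I=\mathbb R$ and $g=1$, it gives $E|\widehat F_D-1|\le C\Delta_m(h,1)\le C\Delta_m(h,g)$.

By (3) and Markov's inequality, $|\widehat F_v-\overline F|\le C\Delta_m(h,g)$ with probability at least $3/4$ for large $n$. By Lemma 3, the median satisfies the same bound outside an event of probability at most $n^{-4}+CQs^{-a}$.

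There are at most $C/(\Phi g)\le Cn$ pairs $(x^*,y^*)$, and $\sum_nn(n^{-4}+Qs^{-a})<\infty$. Lemma 1 and (A2) conclude, since $d(x,x^*)\le2h$ and $|y-y^*|\le g$. ∎

## 3 Lower bound

The next result allows any design satisfying (A1). The unfavourable process is one fixed process, which does not change with $n$.

**Theorem 2** *Let $\mu$ satisfy (A1), let $x_0\in S_{\mathscr F}$, and fix $l,b_1,b_2,a,\epsilon$ and $2\le k\le\infty$. There is $c>0$ with the following property. For any estimators $T_n(y)$ based on $n$ observations, there is a stationary sequence with $X\sim\mu$, satisfying (A2)–(A4) with constants independent of $(T_n)$, such that*

$$\sum_nP\Big(\sup_{y\in S_{\mathbb R}}|T_n(y)-F^{x_0(l)}(y)|\ge c\,r(n/\ln n)\Big)=\infty.\tag{4}$$

*There is also such a sequence for which*
$$\limsup_nP\Big(\sup_{y\in S_{\mathbb R}}|T_n(y)-F^{x_0(l)}(y)|\ge c\,r(n)\Big)\ge\frac18.$$

Thus $r(n/\ln n)$ is the exact almost-complete rate for every finite $k$.

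The process contains episodes of length $L$, which fill a fraction of order $p=L^{-a}$ of the time. During an episode, the observations visit a window of probability of order $\Phi g$ with frequency of order $\rho$, and all these visits share one hidden sign. The next lemma chooses $L$ and $\rho$. For $k\ge3$, the episodes have density $\rho=\vartheta$. For $k=2$, they have density $1$, unless they would then be too rare to occur in the sample.

**Lemma 4** *Let $r=r(m)$, $h=r^{1/b_1}$, $g=r^{1/b_2}$, $u=\Phi g$ and $\eta=rg^{l-1}$. Then $\eta^2u=(1+\Gamma)/m$. If $\Gamma\ge1$, there are $\rho\in[\Phi,1]$ and $L\ge\min\{g^{-1/a},m^{1/(a+1)}\}$ such that, with $p=L^{-a}$,*

$$p\rho\le u,\qquad L^{a+1}\le m,\qquad\Big(\frac{\eta u}{p\rho}\Big)^2\le\frac{2L^{a+1}}m.\tag{5}$$

*Moreover, $p\rho^k\le\Phi^{1+(k-1)\epsilon}$ if $k<\infty$, and $\rho=\Phi$ if $k=\infty$.*

**Lemma 5** *In the setting of Theorem 2, there are $c>0$, integers $n_{j+1}\ge2n_j$, points $y_j\in S_{\mathbb R}$ and stationary laws $P_\omega$, $\omega\in\{-1,1\}^{\mathbb N}$, with $X\sim\mu$, which satisfy (A2)–(A4) uniformly in $\omega$. Put $m_j=n_j/\ln n_j$. If $\omega$ and $\omega'$ differ only in coordinate $j$, then*

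*i) $|F_\omega^{x_0(l)}(y_j)-F_{\omega'}^{x_0(l)}(y_j)|\ge2c\,r(m_j)$;*

*ii) for $n\ge m_j$, the Kullback–Leibler divergence between the two laws of the first $n$ observations is at most $n/(8m_j)$.*

*If $k<\infty$, then for all measurable sets $E_1,\dots,E_k$ and all $i_1<\dots<i_k$,*

$$P_\omega(X_{i_1}\in E_1,\dots,X_{i_k}\in E_k)\le C\prod_{v=1}^k\mu(E_v)^{(1+(k-1)\epsilon)/k}.\tag{6}$$

**Proof of Theorem 2** We only use the weaker bound $n/(4m_j)$ in ii). For two laws with divergence $\mathrm{KL}$ and any event $A$, the Bretagnolle–Huber inequality [12, Lemma 2.6] gives $P(A)+P'(A^c)\ge e^{-\mathrm{KL}}/2$. Put

$$e_{j,n}(\omega)=P_\omega\left(|T_n(y_j)-F_\omega^{x_0(l)}(y_j)|\ge c\,r(m_j)\right).$$

By i) and ii), $e_{j,n}(\omega)+e_{j,n}(\omega')\ge\frac12e^{-n/(4m_j)}$. This is at least $\frac12n_j^{-1/2}$ for $n_j\le n<2n_j$. Hence one of $\omega,\omega'$ satisfies

$$\sum_{n_j\le n<2n_j}e_{j,n}\ge n_j^{1/2}/4.$$

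For uniformly random $\omega$, this inequality thus has probability at least $1/2$ for each $j$. By Fatou's lemma, some $\omega$ satisfies it for infinitely many $j$. As $r$ is decreasing, (4) follows. The same argument with $n=\lceil m_j\rceil$ proves the last assertion, because $e^{-1/2}/4>1/8$. ∎

**Remark 1** A condition at lag one alone brings no improvement. Take $\epsilon=0$ and interleave two independent copies of $P_\omega$. The resulting sequence is stationary, it satisfies (A1)–(A3), and any two consecutive observations are independent. The bound in ii) at most doubles, so (4) holds with the rate of the case $\epsilon=0$.

## 4 Some consequences

### 4.1 Fractal designs

Let $\Phi(h)=h^\tau$, and put

$$\tau_1=\frac\tau{b_1},\qquad\tau_2=\frac1{b_2},\qquad\nu=2+\tau_1+(2l-1)\tau_2,\qquad t=\Big(\epsilon\tau_1-\frac{\tau_2}{k-1}\Big)_+.$$

The best rate in (1) is then $(\ln n/n)^{1/\nu}$.

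**Corollary 1** *Under (A1)–(A4) with $\Phi(h)=h^\tau$, the exact almost-complete rate is $(\ln n/n)^{1/(\nu+\gamma)}$, where*

$$a\gamma=\begin{cases}\big(\tau_1+\tau_2-(a+1)t+2\min\{t,\ 1+(l-1)\tau_2\}\big)_+,&k=2,\\\big(\tau_1+\tau_2-(a+1)t\big)_+,&3\le k<\infty,\\(\tau_2-a\tau_1)_+,&k=\infty\text{ and }\tau_2\ne a\tau_1.\end{cases}$$

**Proof** Equation (2) reads $mr^\nu=1+\Gamma$, with $\vartheta=r^t$ (take $t=\tau_1$ if $k=\infty$). For $k\ge3$, we have $\Gamma=r^{-(\tau_1+\tau_2-(a+1)t)/a}$.

For $k=2$, $\Gamma$ is the smaller of $r^{-(\tau_1+\tau_2-(a-1)t)/a}$ and $r^tm^{1/(a+1)}$. The equation $mr^\nu=r^tm^{1/(a+1)}$ means $mr^{\nu+(\nu-(a+1)t)/a}=1$, and $\nu=\tau_1+\tau_2+2(1+(l-1)\tau_2)$. In all cases we get $r(m)\asymp m^{-1/(\nu+\gamma)}$.

It remains to remove $\ln(e/g)$ from the upper bound when $k=\infty$. If $\tau_2>a\tau_1$, this term is dominated by $\Gamma$. If $\tau_2<a\tau_1$, we apply Theorem 1 with $\epsilon=1$ and a finite $k$ large enough to give $\gamma=0$. ∎

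For example, let $X$ have a density on $S_{\mathscr F}=[0,1]$ bounded above and away from zero, and let $b_1=b_2=b$. Bounded $k$-variate densities of the covariates, uniformly in the lags, imply (A4) with $\epsilon=1$. Conversely, (6) shows that the processes of Lemma 5 have such densities when $\epsilon=1$. Corollary 1 then gives Table 1.

**Table 1** Exact almost-complete rates for a real covariate, with $a>3$.

| Information on the covariates | Rate |
|---|---|
| None | $(\ln n/n)^{b/(2b+2l+2/a)}$ |
| All pairs have uniformly bounded densities | $(\ln n/n)^{b/(2b+2l+2/a)}$ |
| All triples have uniformly bounded densities | $(\ln n/n)^{b/(2b+2l)}$ |

**Remark 2**

- If $\tau_2>a\tau_1$, even independent covariates do not give the rate (1). Moreover, for $\epsilon=1$ and $k>1+\tau_2/\tau_1$,
$$\gamma=\frac{\tau_2}a-\tau_1+\frac{(a+1)\tau_2}{a(k-1)}.$$
Each further order then strictly improves the rate, and no finite order reaches the rate of independent covariates.
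- If $\Phi(h)=\exp(-h^{-\tau})$, then $r(m)\asymp(\ln m)^{-b_1/\tau}$ for all $k$ and $\epsilon$, since $\Gamma\le(\Phi g)^{-1/a}$. In that case the bias hides the effect of the dependence.

### 4.2 The rate (1)

Take $k=2$ and $\epsilon=1/(a-1)$, the exponent of [7], at all lags. If $m^{-(a-1)/(a+1)}\le\Phi(h)\le g^{a-1}$, then $\Gamma=1/g$. In this range, Theorem 1 has $g^{2l}$ where (1) has $g^{2l-1}$.

The hypotheses of [7] also include a lower bound on the joint small-ball probability, an entropy condition and conditions on a locating function $\beta$. The next result shows that they do not rescue (1).

**Proposition 1** *Let $l\ge1$, $a=11$, $b_1=b_2=1$ and $h=g=(\ln n/n)^{1/(2l+2)}$, so that (1) is of order $(\ln n/n)^{1/(2l+2)}$. There are $\mathscr F$, $S_{\mathscr F}$, $\beta$ and kernels $K$, $H$ with the following property. For any estimators $T_n$, some stationary sequence satisfies (U1), (U2'), (U3)–(U6), (U10) and (U11) of [7], while*

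$$\sum_nP\Big(\sup_{x\in S_{\mathscr F}}\sup_{y\in S_{\mathbb R}}|T_n(x,y)-F^{x(l)}(y)|\ge c\Big(\frac{\ln n}n\Big)^{1/(2l+2+2/11)}\Big)=\infty.$$

*In particular, Theorem 3 of [7] does not hold as stated.*

The proof is given at the end of the Appendix.

## 5 Appendix

We use the following covariance inequalities (see [4, Proposition A.10]). If $U$ and $V$ depend on observations separated by a lag of at least $n$, then

$$|Cov(U,V)|\le4\alpha(n)\|U\|_\infty\|V\|_\infty,\qquad|Cov(U,V)|\le C\alpha(n)^{1/3}\|U\|_3\|V\|_3.\tag{7}$$

**Proof of Lemma 1** We have $E[H(g^{-1}(y-Y))\mid X=z]=\int H'(w)F^z(y-gw)\,dw$. Differentiating $l$ times shows that $\overline F$ is an average of values $F^{z(l)}(y-gw)$ with $z\in B(x,h)$ and $|w|\le1$. The result follows from (A2). ∎

**Proof of Lemma 2** Put $u=\Phi g$, $S_t=\sum_{i\le t}(\xi_i-E\xi_i)$ and $N_t=\sum_{i\le t}1_{A_i}$.

*The case $k=2$.* Put $q=m^{1/(a+1)}$ and $w=u\vartheta=\min\{u,\Phi^{1+\epsilon}\}$. Since $u^2\le w$, (A4) and (7) give $|Cov(\xi_1,\xi_{1+j})|\le C\min\{w,j^{-a}\}$. Hence, for $t\le\lceil q\rceil$,

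$$ES_t^2\le Ct\left(u+\min\{w^{1-1/a},wq\}\right)=Ct\,u(1+\Gamma).$$

Split $S_s$ into $n'=\lceil s/\lceil q\rceil\rceil\le2q^a$ consecutive centred sums $U_i$ of length $\lceil q\rceil$, the last possibly shorter. Then $EU_i^2\le\sigma^2:=C\lceil q\rceil u(1+\Gamma)$. Put $M=\sigma\sqrt{n'}$ and $U_i'=U_i1_{\{|U_i|\le M\}}$. We have

$$\sum_iE|U_i-U_i'|\le n'\sigma^2/M=M,$$

and by (7),

$$Var\Big(\sum_iU_i'\Big)\le3n'\sigma^2+8n'M^2\sum_{j\ge1}\alpha(j\lceil q\rceil)\le CM^2.$$

Thus $E|S_s|\le CM$. Finally, $M^2\le Cmu(1+\Gamma)$ because $n'\lceil q\rceil\le3m$.

*A block inequality.* Suppose that an integer $L$ and a number $M$ satisfy

$$EN_t^j\le C\,t\,u\,M^{j-1}\quad(t\le L,\ j=2,3),\qquad M\le CuL^{a+1}.\tag{8}$$

Split $S_s$ into blocks of length $L$ and one remainder. Since $\|S_t\|_j\le C\|N_t\|_j$, the remainder, the diagonal terms and the adjacent blocks contribute at most $CsuM$ to $ES_s^2$. By (7) and $a>3$, the other pairs of blocks contribute at most

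$$C\frac sL\sum_{j\ge1}(jL)^{-a/3}(LuM^2)^{2/3}\le CsuM\Big(\frac M{uL^{a+1}}\Big)^{1/3}.$$

Hence (8) implies $ES_s^2\le CsuM$.

*The case $3\le k<\infty$.* We claim that

$$EN_t^k\le Ctu(1+t\vartheta)^{k-1}.$$

If $\vartheta=1$, this follows from $N_t\le t$. Otherwise $\Phi^{1+(k-1)\epsilon}=u\vartheta^{k-1}$, and the claim follows from (A4) and the inequality $N^k\le C\left(N+N(N-1)\cdots(N-k+1)\right)$, valid for integers $N\ge0$.

Hölder's inequality between the moments of orders $1$ and $k$ now gives $EN_t^j\le Ctu(1+t\vartheta)^{j-1}$ for $j=2,3$. Take

$$L=\left\lceil\max\{u^{-1/(a+1)},(\vartheta/u)^{1/a}\}\right\rceil,\qquad M=1+L\vartheta.$$

Then $uL^{a+1}\ge\max\{1,L\vartheta\}$, so (8) holds. Moreover $L\vartheta\le2\max\{\Gamma^{a/(a+1)},\Gamma\}$, so $M\le C(1+\Gamma)$.

*The case $k=\infty$.* Here $\Gamma=\Phi g^{-1/a}$. Put $\lambda=\ln(e/g)$ and

$$L=\left\lceil\max\{(\lambda/u)^{1/(a+1)},g^{-1/a}\}\right\rceil,\qquad M=2\lambda+4L\Phi_x(h).$$

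Then $uL^{a+1}\ge\max\{\lambda,L\Phi\}$ and $L\Phi\le2\max\{\lambda^{1/(a+1)}\Gamma^{a/(a+1)},\Gamma\}$. So $M\le CuL^{a+1}$ and $M\le C(\lambda+\Gamma)$.

For $i\le t\le L$, let $Z_i$ be one plus the number of indices $i'\le t$, $i'\ne i$, with $X_{i'}\in B(x,h)$. This variable is independent of $X_i$, and $Ee^{Z_i}\le e^{1+2L\Phi_x(h)}$. We have $N_t^j\le\sum_i1_{A_i}Z_i^{j-1}$, and $z^{j-1}\le Ce^{z-M/2}$ for $z>M$. Therefore

$$EN_t^j\le Ct\left(uM^{j-1}+\Phi\,e^{2L\Phi_x(h)-M/2}\right)\le CtuM^{j-1}.$$

This proves (8) and the lemma. ∎

**Proof of Lemma 3** Let $\mathcal G_v$ be generated by $E_1,\dots,E_{v-1}$. Definition 1 gives $E|P(E_v\mid\mathcal G_v)-P(E_v)|\le2\alpha(s)$. By induction, the joint law of the $Q$ indicators is within $2Q\alpha(s)$ of the product of its marginals in total variation. Under the product law, Hoeffding's inequality gives the bound $e^{-Q/8}$. ∎

**Proof of Lemma 4** The identity $\eta^2u=(1+\Gamma)/m$ is a rewriting of (2). Choose

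$$L=(\vartheta/u)^{1/a},\quad\rho=\vartheta\qquad(k\ge3),$$

$$L=\min\{(\vartheta u)^{-1/a},m^{1/(a+1)}\},\quad\rho=(\vartheta uL^a)^{1/2}\qquad(k=2).$$

In both cases $\rho\le1$, $L$ has the stated lower bound, and $u\Gamma=p\rho^2L$. Since $\Gamma\ge1$, we obtain

$$\frac{L^{a+1}}m\le\Big(\frac{\eta u}{p\rho}\Big)^2\le\frac{2L^{a+1}}m.\tag{9}$$

If $k\ge3$, then $p\rho=u$, and (9) gives $L^{a+1}\le m\eta^2\le m$.

If $k=2$, then $L^{a+1}\le m$ by definition. Either $L=(\vartheta u)^{-1/a}$ and $p\rho=\vartheta u\le u$, or $L^{a+1}=m$ and (9) gives $p\rho\le\eta u\le u$. It follows that $\rho=\vartheta u/(p\rho)\ge\vartheta\ge\Phi$.

Finally, for every finite $k$, we have $p\rho^k=u\vartheta^{k-1}\le\Phi^{1+(k-1)\epsilon}$. ∎

**Proof of Lemma 5** We proceed in five steps.

*Step 1: the scales.* An index $j$ marks the quantities of Lemma 4 computed at $m=m_j$, and $B_j=B(x_0,h_j)$. We let $n_j$ increase so fast that

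$$n_{j+1}\ge2n_j,\qquad g_1\le\tfrac12,\qquad g_{j+1}<\tfrac12g_j,\qquad\mu(B_{j+1})\le\min\{\mu(B_j)/2,\ 1/m_j\}.$$

We may assume that either $\Gamma_j<1$ for all $j$, or $\Gamma_j\ge1$ for all $j$. In the second case, we also require $L_1\ge2$ and $L_{j+1}\ge2L_j$, so that $\sum_jp_j\le1$.

*Step 2: the conditional densities.* Let $f_0$ be a smooth compactly supported density equal to $1/2$ on $[0,1]$. Let $\psi$ be smooth and supported in $[1,2]$, with $|\psi'|\le1$ and $\psi^{(l)}(3/2)\ne0$. For a small $\kappa>0$, put

$$\varphi_j(x,y)=\Big(1-\frac{d(x,x_0)}{h_j}\Big)_+\psi'\Big(\frac y{g_j}\Big),\qquad f_\omega(x,y)=f_0(y)+\kappa\sum_j\omega_j\eta_j\varphi_j(x,y).$$

The intervals $I_j=[g_j,2g_j]$ are disjoint and $\int\varphi_j\,dy=0$, so $f_\omega(x,\cdot)$ is a density. The $j$-th term of $F_\omega^{x(l)}(y)$ is

$$\kappa\,\omega_j\,r_j\Big(1-\frac{d(x,x_0)}{h_j}\Big)_+\psi^{(l)}\Big(\frac y{g_j}\Big).$$

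Since $r_j=h_j^{b_1}=g_j^{b_2}$, these terms satisfy the Hölder bound uniformly in $j$. At most two of them enter any increment, so (A2) holds. Property i) holds with $y_j=3g_j/2$ and $c=\kappa|\psi^{(l)}(3/2)|$.

If $\Gamma_j<1$ for all $j$, take independent observations with density $f_\omega$ with respect to $\mu\otimes dy$. Then (A3), (A4) and (6) are immediate. The divergence per observation is at most the chi-square divergence, hence at most $C\kappa^2\eta_j^2u_j\le2C\kappa^2/m_j$. This gives ii) for small $\kappa$. From now on, $\Gamma_j\ge1$ for all $j$.

*Step 3: the process.* Fix a small $\kappa_1\le1/2$, to be chosen before $\kappa$. Independently for $j\ge1$ and $t\in\mathbb Z$, put a mark at $(j,t)$ with probability $\kappa_1p_j/\lceil L_j\rceil$. This mark has level $j$ and covers the times $t,\dots,t+\lceil L_j\rceil-1$.

Let $J_i$ be the highest level of a mark covering $i$, with $J_i=0$ if there is none. It is almost surely finite. The probabilities $\pi_j=P(J_i=j)$ satisfy

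$$\pi_0\ge\tfrac12,\qquad\kappa_1p_j/4\le\pi_j\le\kappa_1p_j\quad(j\ge1).$$

The sets $D_j=B_j\setminus B_{j+1}$ are disjoint, and $\mu(D_j)\asymp\Phi_j$. Define densities with respect to $\mu$ by

$$w_j=1-\rho_j+\rho_j\frac{1_{D_j}}{\mu(D_j)}\quad(k<\infty),\qquad w_j=1\quad(k=\infty).$$

Outside $D_j$ we have $w_j\le1$. On $D_j$, $w_j$ is a constant $W_j\asymp\rho_j/\Phi_j$, because $\rho_j\ge\Phi_j$. Put $\theta_j=\kappa\eta_jg_j/(\pi_jW_j)$. By (5), for small $\kappa$,

$$\theta_j^2\le C(\kappa/\kappa_1)^2L_j^{a+1}/m_j\le1/4.\tag{10}$$

Give each mark of level $j$ an independent sign with mean $\omega_j\theta_j$. When $J_i\ge1$, let $\sigma_i$ be the sign of the latest mark of level $J_i$ covering $i$.

For $\sigma=\pm1$, define a density with respect to $\mu\otimes dy$ by

$$f_{j,\sigma}(x,y)=\begin{cases}w_j(x)f_0(y),&x\notin D_j,\\W_j\,g_j^{-1}1_{I_j}(y)\,\big(1+\sigma\varphi_j(x,y)\big),&x\in D_j.\end{cases}$$

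Define $f_*$ by

$$\pi_0f_*=f_0(y)\Big(1-\sum_{j\ge1}\pi_jw_j1_{D_j^c}(x)\Big)-\sum_{j\ge1}\frac{\pi_jW_j}{g_j}1_{D_j\times I_j}+\kappa\sum_{j\ge1}\omega_j\eta_j\varphi_j1_{D_j^c}(x).\tag{11}$$

The first term is at least $f_0/2$, and the other two vanish for $y\notin[0,1]$. By (5), $\pi_jW_j/g_j\le C\kappa_1p_j\rho_j/u_j\le C\kappa_1$. For small $\kappa_1$ and $\kappa$, we therefore have $f_*\ge0$ everywhere and $f_*\ge1/8$ for $y\in[0,1]$.

The choice of $\theta_j$ makes (11) equivalent to

$$\pi_0f_*+\sum_{j\ge1}\pi_j\,E[f_{j,\sigma_i}\mid J_i=j]=f_\omega.\tag{12}$$

In particular, $f_*$ is a density.

Draw variables $Z_{i,*}\sim f_*$ and $Z_{i,j,\sigma}\sim f_{j,\sigma}$, independent of each other and of the signed marks. Set $(X_i,Y_i)=Z_{i,*}$ if $J_i=0$, and $(X_i,Y_i)=Z_{i,J_i,\sigma_i}$ otherwise. This defines a stationary law $P_\omega$. By (12), its marginal density is $f_\omega$.

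*Step 4: conditions (A3) and (A4).* Erase all the marks at times $t\le0$. The modified observations at times $i\ge n$ are independent of the original observations at times $i\le0$. They differ from the original ones only if an erased mark covers $n$. Hence

$$\alpha(n)\le2\sum_{j:\,L_j>n}\kappa_1L_j^{-a}\le Cn^{-a}.$$

Given the signed marks, the $X_i$ are independent with laws $\mu_{J_i}$, where $\mu_j=w_j\mu$ and

$$w_0=\frac1{\pi_0}\Big(1-\sum_{j\ge1}\pi_jw_j\Big)\le2.$$

For $k=\infty$, all these laws equal $\mu$, so the covariates are independent.

For $k<\infty$, put $\zeta=1+(k-1)\epsilon\in[1,k]$. Lemma 4 gives $p_j\rho_j^k\le C\mu(D_j)^\zeta$. Hence, for any measurable set $G$,

$$E\left[\mu_{J_1}(G)^k\right]\le C\mu(G)^k+C\sum_{j\ge1}p_j\rho_j^k\Big(\frac{\mu(G\cap D_j)}{\mu(D_j)}\Big)^k\le C\mu(G)^k+C\sum_{j\ge1}\mu(G\cap D_j)^\zeta\le C\mu(G)^\zeta.$$

Hölder's inequality and stationarity give (6), and therefore (A4).

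*Step 5: the divergence.* The first $n$ observations are a fixed function of independent inputs. Changing $\omega_j$ alters the law of only two families of them.

The first family consists of the sites of level $j$ which can cover $\{1,\dots,n\}$. There are at most $2n$ of them, since $L_j\le m_j\le n$. By (10), each has divergence

$$\frac{\kappa_1p_j}{\lceil L_j\rceil}\,\theta_j\ln\frac{1+\theta_j}{1-\theta_j}\le4\kappa_1L_j^{-a-1}\theta_j^2\le\frac{C\kappa^2}{\kappa_1m_j}.$$

The second family is $(Z_{i,*})_{i\le n}$. By (11), $f_*$ changes only on $B_{j+1}\times I_j$, and by at most $4\kappa$. Each of these variables thus has divergence at most $C\kappa^2\mu(B_{j+1})\le C\kappa^2/m_j$.

Divergences add over independent inputs and cannot increase under a measurable map. Taking $\kappa$ small gives ii). ∎

**Proof of Proposition 1** Let $\mathscr F=\mathbb R^2$ with the maximum norm. Let $\mathcal C\subset[0,1]$ be the Cantor set with two pieces of ratio $2^{-10}$. Its natural measure gives mass $\asymp h^{1/10}$ to intervals of radius $h\le1$ centred in $\mathcal C$.

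Let $\mu$ be the law of $(U,V)$, where $U$ has this measure and $V$ is independent and symmetric, with $P(|V|\le h)=h^{9/10}$ for $h\le1$. Take $S_{\mathscr F}=\mathcal C\times\{0\}$. Then $\Phi_x(h)\asymp h/(1+h)$ on $S_{\mathscr F}$, which gives (U1) and also (A1) with $\Phi(h)=h$. The entropy of $S_{\mathscr F}$ at scale $\ln n/n$ is equivalent to $(\ln n)/10$, as required in (U7).

Apply Lemma 5 with $k=2$ and $\epsilon=1/10$. In Corollary 1, we have $t=0$, $\nu=2l+2$ and $\gamma=2/11$.

Now, on an independent fair coin toss for each $i$, replace $(X_i,Y_i)$ by

$$\big((U_i,\ e_iR_{i-c_i}),\ Y_i^0\big).$$

Here $U_i\sim U$, $R_i\sim|V|$, $Y_i^0\sim f_0$, the $e_i$ are fair signs, the $c_i$ are fair bits, and all are independent. The conditional density becomes $(f_0+f_\omega)/2$. The replacement is one-dependent and does not involve $\omega$. Hence (A2), (A3) and ii) persist, and i) holds with $c/2$. The proof of Theorem 2 gives the divergent series, and (U2') and (U5a) hold. We check the remaining hypotheses.

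- Hypothesis (U5b) asks that $P(X_1\in B(x_1,h),\,X_2\in B(x_2,h))\asymp h^{11/10}$ for $x_1,x_2\in S_{\mathscr F}$. With probability $1/16$, both observations are replaced and share the same $R$. This case contributes $\asymp h^{1/10}h^{1/10}h^{9/10}$. If neither is replaced, (6) gives $O(h^{11/10})$. The other cases give $O(h^2)$.

- Take $K=1_{[0,1]}$, any smooth $H$ as in section 2, and $\beta(z,x)=\operatorname{sgn}(z_2)\,d(z,x)$, where $z=(z_1,z_2)$ and $\operatorname{sgn}0=1$. Then $|\beta|=d$ and $\beta$ is Lipschitz in $x$. This gives (U3), (U4) and (U10).

- For this kernel, the first part of (U6) follows from
$$P\big(h/2\le d(X_1,x)\le h,\ d(X_2,x)\le h\big)\ge ch^{11/10},$$
which is obtained by requiring the shared $R$ to lie in $[h/2,h]$. The second part holds because $E[\beta(X_1,x)\beta(X_2,x)1_{\{X_1,X_2\in B(x,h)\}}]=0$. Indeed, each $w_j$ is a function of $d(\cdot,x_0)$. The law of $(X_1,X_2)$ is therefore unchanged when the second coordinate of $X_1$ changes sign.

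- Hypothesis (U7) asks that $\Phi_x(h)\ge cn^{(6-a+2\xi)/(a+1)+\eta_0}$ for some $0<\eta_0<(a-6-2\xi)/(a+1)$. This holds with $\eta_0=1/12$ for every $\xi\in(0,1/2]$, since $h\ge n^{-1/4}$. The condition $n^\xi g\to0$ printed in [7] holds for small $\xi$, and the condition $n^\xi g\to\infty$ used in their proofs holds for $\xi=1/2$. Finally, $\ln n/(ng^{2l-1}\Phi(h))\asymp h^2\to0$, which gives (U11). ∎
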